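# Hard decisions need not be slow: optimal delay curves for scalar reward attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions between nearly equal alternatives are commonly expected to take the longest. We ask how much of this expectation follows from optimality when a reward must be reached before it can be claimed. In the two-target model of Wang, Vladimirsky and Bizyaeva, we study the probability of missing a deadline as a function of the true standardized reward difference. We assume a scalar state, belief-independent dynamics with a standard convexity property, constant Gaussian noise, and a fixed tie-breaking rule. Every such curve has the form $\Phi(\beta)-\Phi(\alpha)$, where $\alpha\le\beta$ both have slope at least one. Conversely, every real-valued continuous pair of this kind is uniformly approximated by suitable dynamics and observation times. Delay curves can therefore have any number of peaks, although their total variation is at most two. For the linear integrator with clustered observations, we find an explicit limiting curve that vanishes when the rewards are equal. Finally, arbitrarily weak nonmonotone state dependence of the noise can make the total variation arbitrarily large.

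## I. Introduction

The time that an animal or a robot takes to decide is often read as a measure of how close the alternatives are. This regularity, known as the chronometric effect, is well documented in psychology and is used in economics to recover preferences from response times [2]. It also has a normative basis when rewards can be claimed instantly, as in Gaussian sequential sampling [3], [4]. There, the probability of still deliberating at a given time is a single-peaked function of the true reward difference (see §III).

Movement complicates this picture, because progress toward one target makes the other more expensive. Changes of mind during movement [5], the commitment created by moving [6], and hedged movements [7] have all been studied. Wang, Vladimirsky and Bizyaeva [1] recently combined reward learning and movement in one optimal control problem. Their computations with two observations indicate that delay is most likely when the rewards are hard to distinguish, for both linear and nonlinear dynamics. They suggest that this behavior is general.

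We determine how far that finding extends. For scalar belief-independent dynamics and constant noise, under the conditions of §II, we identify all constraints that optimality places on the delay curve. A sharp tail bound and a sharp bound on total variation hold, but single-peakedness fails, even for the linear model with the cost parameters of [1]. Gonçalves [8] has shown that optimal response time can be nonmonotone in a signal-to-noise ratio known to the agent. In contrast, we hold the policy fixed and vary the unknown reward, a comparison for which instantaneous choice gives a single peak. We are not aware of an earlier characterization for the embodied problem.

The model is described in §II. We derive the constraints in §III and show in §IV that there are no others. Examples with linear dynamics, including state-dependent sensing, are given in §V. Limitations are discussed in §VI.

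## II. Problem Formulation

### A. Dynamics and Observations

Following [1], the state obeys $\dot z=f(z,u)$, with $u\in\mathcal U$, and must remain in $\mathcal Z=[z_{\min},z_{\max}]$. An uncertain reward $K_1^\star$ may be claimed at $z_{\max}$ and a known reward $K_2$ at $z_{\min}$. Reaching a boundary does not force a claim. Until a claim is made, cost accrues at rate $d+cu^2$, with $c,d>0$.

We subtract $K_2$ from both rewards and measure rewards and costs in units of the noise level $\sigma$. The rewards become $0$ and
$$\theta=(K_1^\star-K_2)/\sigma .$$
At times $0=t_1<\dots<t_n$, the controller observes $o_j=\theta+\omega_j$, with independent standard normal errors. Its belief after $j$ observations is $\mathcal N(\mu_j,1/j)$, where $\mu_j$ is the sample mean. Under this belief,
$$\mu_{j+1}=\mu_j+s_jZ,\qquad s_j=(j(j+1))^{-1/2}.$$
Here $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We write $\psi_s(x)=\mathbb E(sZ-x)^+$.

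**Assumption 1 (Regular dynamics).** The set $\mathcal U$ is compact. The function $f$ is independent of the belief, continuous, and Lipschitz in $z$ uniformly in $u$. For each $z$, the set $\{(f(z,u),r):u\in\mathcal U,\ r\ge d+cu^2\}$ is convex. From every state, some boundary can be reached at uniformly bounded cost.

The convexity condition is used only for the existence of optimal paths.

### B. Optimal Policies

We set the state to $+\infty$ once the uncertain reward is claimed and to $-\infty$ once the known reward is claimed. Paths are right-continuous. A path $\xi$ for stage $j<n$ is defined on $[t_j,t_{j+1}]$ and may include a claim anywhere in that interval. A path for stage $n$ continues until a claim is made.

With $C(\xi)$ denoting the running cost, the value functions satisfy
$$V_j(z,\mu)=\max_{\xi\text{ from }z}J_j(\xi,\mu),\qquad J_j(\xi,\mu)=W_j(\xi_{\rm end},\mu)-C(\xi), \tag{1}$$
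where $W_j(y,\mu)=\mathbb E\,V_{j+1}(y,\mu+s_jZ)$ for $j<n$, $W_n(+\infty,\mu)=\mu$, and $W_n(-\infty,\mu)=0$.

Under Assumption 1, admissible paths of bounded duration are compact under convergence of their stopped trajectories and claim times, and $C$ is lower semicontinuous [9]. Since $d>0$, only bounded durations matter in the last stage. Also, $|V_j|\le|\mu|+\text{const}$. Backward induction with Fatou's lemma then shows that $V_j$ is upper semicontinuous in $z$, and that the maximizers in (1) form a nonempty compact set.

We break ties by following the *pointwise greatest* optimal path. Lemma 1 below shows that it exists.

### C. Delay Curves

Let $T$ be the time of the claim. Put $S=1$ if the uncertain reward is claimed and $S=-1$ otherwise. Let $\mathbb P_\theta$ denote probability when the true difference is $\theta$. For a fixed initial state $z_0$ and deadline $t$, define
$$G_\pm(\theta)=\mathbb P_\theta(T<t,\ S=\pm1),\qquad D(\theta)=\mathbb P_\theta(T\ge t).$$
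We call $D=1-G_+-G_-$ the *delay curve*. The delay probabilities in [1, Fig. 1] concern the case $n=2$ and $t=t_2$.

## III. Constraining the delay curve

Two scalar paths cannot change order without meeting, so their pieces can be exchanged. Given paths $\xi,\xi'$, assign to $\xi\vee\xi'$ the control of $\xi$ where $\xi\ge\xi'$ and the control of $\xi'$ elsewhere. Assign the remaining control to $\xi\wedge\xi'$. Both new paths are admissible, because derivatives agree almost everywhere on $\{\xi=\xi'\}$ and claims occur only at the extreme states. Moreover,
$$C(\xi\vee\xi')+C(\xi\wedge\xi')=C(\xi)+C(\xi'). \tag{2}$$
This identity permits a lattice argument in the manner of Topkis [10].

**Lemma 1 (Ordered paths).** Under Assumption 1, each problem (1) has a greatest optimal path, and this path is nondecreasing in $(z,\mu)$.

*Proof.* Say that $F$ has increasing differences if $F(y',\mu)-F(y,\mu)$ is nondecreasing in $\mu$ whenever $y\le y'$. This holds for $W_n$. If it holds for $W_j$, then (2) gives, for $\mu\le\mu'$,
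$$J_j(\xi,\mu)+J_j(\xi',\mu')\le J_j(\xi\wedge\xi',\mu)+J_j(\xi\vee\xi',\mu'). \tag{3}$$
Let $z\le z'$. Taking $\xi$ optimal for $(z',\mu)$ and $\xi'$ optimal for $(z,\mu')$ shows that $V_j$ has increasing differences. Hence so does $W_{j-1}$, and (3) holds at every stage.

Now take $\xi$ optimal for $(z,\mu)$ and $\xi'$ optimal for $(z',\mu')$. By (3), $\xi\vee\xi'$ is optimal for $(z',\mu')$. In particular, each set of optimal paths is closed under $\vee$.

Maximize $\int\arctan\xi\,dt+\arctan\xi_{\rm end}$ over this compact set, using a common finite time interval in the last stage. Closure under $\vee$ and right-continuity make the maximizer the greatest element. Finally, if $\xi'$ above is greatest, then $\xi\le\xi\vee\xi'\le\xi'$. ∎

**Theorem 1 (Necessary form of a delay curve).** Suppose Assumption 1 holds, the noise is constant, and ties are broken as in §II. For every initial state, schedule and deadline,
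$$G_+=\Phi(\alpha),\qquad G_-=1-\Phi(\beta),\qquad D=\Phi(\beta)-\Phi(\alpha),$$
where, for all $\theta\in\mathbb R$ and $h>0$,
$$\alpha\le\beta,\qquad \alpha(\theta+h)\ge\alpha(\theta)+h,\qquad \beta(\theta+h)\ge\beta(\theta)+h. \tag{4}$$
Each of $\alpha,\beta$ is either real-valued and continuous, or identically infinite. If $t\le t_2$, then $D$ is log-concave.

*Proof.* Raising any observation weakly raises every $\mu_j$. Applying Lemma 1 stage by stage shows that it weakly raises the whole path. Thus $B=\{T<t,\ S=1\}$ is a coordinatewise increasing subset of the observation space $\mathbb R^n$, and in particular is Lebesgue measurable.

Let $\nu$ be standard Gaussian measure on $\mathbb R^n$. The Gaussian isoperimetric inequality [11] states that the Euclidean $h$-neighborhood $E_h$ of a measurable set $E$ satisfies
$$\Phi^{-1}(\nu(E_h))\ge\Phi^{-1}(\nu(E))+h.$$
We apply it to translates of an increasing set, a standard device (cf. [12]). We have $G_+(\theta)=\nu(B-\theta\mathbf 1)$, and $B-(\theta+h)\mathbf 1$ contains the $h$-neighborhood of $B-\theta\mathbf 1$. This proves the inequality for $\alpha=\Phi^{-1}(G_+)$.

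Reflection gives the inequality for $\beta=-\Phi^{-1}(G_-)$, and $G_++G_-\le1$ gives $\alpha\le\beta$. The laws $\mathbb P_\theta$ are mutually absolutely continuous and continuous in total variation, which gives the stated dichotomy.

If $t\le t_2$, both on-time events depend only on $o_1$, so the delay event is an interval in $o_1$. The Gaussian measure of a translated convex set is log-concave in the translation [13]. ∎

For each fixed initial state, the last assertion proves single-peakedness in the linear experiment of [1].

For instantaneous choice, the same argument applies to *every* deadline. There, $V_j(\mu)$ is nondecreasing and $V_j(\mu)-\mu$ is nonincreasing, so each continuation set $\{V_j>\mu^+\}$ is an interval. The delay event is then convex in $(o_1,\dots,o_n)$. Movement destroys this convexity.

## IV. Realizing the admissible curves

We now show that (4) is the only restriction. In the construction, the first observation determines where the controller moves. A cluster of observations then nearly reveals $\theta$. The position reached determines the interval of values of $\theta$ for which one last observation is worth awaiting.

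**Theorem 2 (Sufficiency).** Let $\alpha,\beta:\mathbb R\to\mathbb R$ be continuous and satisfy (4), and let $\chi>0$. There are a system satisfying Assumption 1, an initial state, and a finite schedule of unit-variance observations such that, with deadline $t=t_n$,
$$\sup_\theta|G_+-\Phi(\alpha)|+\sup_\theta|G_--(1-\Phi(\beta))|<\chi .$$

*Proof.* We use parameters $\gamma$, $\delta$ and $n$, chosen in that order.

*Step 1: Thresholds.* Fix $\gamma>0$ and put $A=\pi/(2\gamma)$. By (4), the functions
$$g_+(\theta)=\theta-\alpha(\theta)-\gamma\tan\gamma\theta,\qquad g_-(\theta)=\theta-\beta(\theta)-\gamma\tan\gamma\theta$$
are decreasing homeomorphisms from $(-A,A)$ onto $\mathbb R$, with $g_-\le g_+$. Set $U=g_+^{-1}+\gamma$ and $L=g_-^{-1}-\gamma$, so that $U-L\ge2\gamma$. For fixed $\theta$, as $\gamma\to0$,
$$\begin{aligned}
\mathbb P_\theta(\theta>U(o_1))&=\Phi(\theta-g_+(\theta-\gamma))\to\Phi(\alpha(\theta)),\\
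\mathbb P_\theta(\theta<L(o_1))&=\Phi(g_-(\theta+\gamma)-\theta)\to1-\Phi(\beta(\theta)).
\end{aligned} \tag{5}$$

The map $\zeta=-(U+L)/2$ is an increasing homeomorphism from $\mathbb R$ onto $(-A,A)$. Define $\rho$ by $\rho\circ\zeta=(U-L)/2$, and put $\rho=\gamma$ outside $(-A,A)$. Since $U$ and $L$ both decrease, $\rho$ is 1-Lipschitz. It is also bounded, with $\rho\ge\gamma$, and
$$U=-\zeta+\rho\circ\zeta,\qquad L=-\zeta-\rho\circ\zeta. \tag{6}$$

*Step 2: The system.* Let $Y$ take values in $(-A,A)$ with distribution function
$$H(y)=\Phi(y+\zeta^{-1}(y)),$$
extended by $0$ and $1$ outside that interval. Put $z_0=\mathbb EY$ and
$$\ell_0(w)=\tfrac12\,\mathbb E|z_0+w-Y|.$$
This function is convex, with $\ell_0'(w)=H(z_0+w)-\frac12$. By Jensen's inequality, $\ell_0(w)\ge|w|/2$, with equality exactly when $|z_0+w|\ge A$. In particular, equality holds for $|w|\ge v:=2A$. There is a unique minimizer $w_0$, and $d:=\ell_0(w_0)>|w_0|/2$.

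Take $\mathcal Z=[-\varepsilon,\varepsilon]$ with $\varepsilon=A+1$. Fix $0<\delta<\min(1,1/(2v))$ and put $M=(4\varepsilon+4)/\delta$. Let $\ell_1$ be the piecewise linear interpolant of $\ell_0$ at $-M,w_0,M$. With $s=s_{n-1}$, define, for $|w|\le M$,
$$\eta(z)=e^{-\rho(z)^2/(2s^2)},\qquad \ell(z,w)=(1-\eta(z))\ell_0(w)+\eta(z)\ell_1(w).$$
Put $c_0=(d-|w_0|/2)/2>0$. Comparing $\ell_1(w)\mp w/2$ with $c_0(1\mp w/M)$ at the three nodes gives
$$\ell(z,w)-|w|/2\ge c_0\,\eta(z)\,(1-|w|/M). \tag{7}$$
Convexity also gives
$$\ell_0\le\ell\le\min(M/2,\ \ell_0+\eta M/2). \tag{8}$$

Set $c=1$ and $\mathcal U=[-u_{\max},u_{\max}]$, where $u_{\max}^2=M/2-d$. Let $f(z,u)$ be the unique $w\in[-M,M]$ such that
$$\ell(z,w)=d+u^2,\qquad (w-w_0)u\ge0.$$
For fixed $n$, the slopes of $\ell(z,\cdot)$ on either side of $w_0$ are bounded away from zero, and $\ell$ is Lipschitz in $z$. Hence $f$ is Lipschitz. Every velocity $w\in[-M,M]$ is available at the convex running cost $\ell(z,w)$, so Assumption 1 holds.

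Motion costs at least $1/2$ per unit length, with equality at speed $M$. The observation times are
$$t_1=0,\qquad 1=t_2<\dots<t_{n-1}=1+1/n,\qquad t_n=t_{n-1}+\delta.$$

*Step 3: The first move.* Fix $o_1$. A controller at $y$ that is about to learn $\theta\sim\mathcal N(o_1,1)$ exactly has value
$$Q(y)=\mathbb E(\theta+y)^+-(\varepsilon+y)/2.$$
Thus $W_1(y,o_1)\le Q(y)$. Holding still until $t_{n-1}$ and then moving at speed $M$ to the better target gives
$$W_1(y,o_1)\ge Q(y)-(n-1)^{-1/2}-M/(2n).$$
By Jensen's inequality and (8), the least cost of reaching $y$ at time $1$ lies between $\ell_0(y-z_0)$ and $\ell_0(y-z_0)+(M/2)\sup\eta$. Since $\sup\eta\to0$, the value of ending the first stage at $y$ converges uniformly to
$$F(y)=Q(y)-\ell_0(y-z_0).$$
The derivative $F'(y)=\Phi(o_1+y)-H(y)$ has the sign of $\zeta(o_1)-y$. Hence $\zeta(o_1)$ is the unique maximizer.

An upper claim during the first stage yields at most $o_1-(\varepsilon-z_0)/2<F(\varepsilon)$. A lower claim yields at most $-(\varepsilon+z_0)/2<F(-\varepsilon)$. Neither is optimal for large $n$. The state moves by at most $M/n$ during the cluster, so no claim is possible then, and
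$$z(t_{n-1})\to\zeta(o_1)\qquad(n\to\infty). \tag{9}$$

*Step 4: The last observation.* Consider a state $|z|\le A+\frac12$ and a mean $\mu$ at time $t_{n-1}$. Put $x=\mu+z$ and $\lambda=3v\delta$. We claim that for large $n$, uniformly in $(z,\mu)$:

- (i) if $|x|<\rho(z)-\lambda$, then $T\ge t_n$;
- (ii) if $|x|>\rho(z)+\lambda$, then $T<t_n$ and $S=\operatorname{sign}x$.

The estimates below are symmetric under reflection, so assume $x\ge0$. The best return without the last observation is then $\mu-(\varepsilon-z)/2$. It is attained before $t_n$ by moving up at speed $M$.

A path that remains active and ends at $y$ exceeds this return by
$$\Gamma=\psi_s(\mu+y)-b-\int_{t_{n-1}}^{t_n}\bigl(\ell(\xi,\dot\xi)-|\dot\xi|/2\bigr)\,dt, \tag{10}$$
where $b$ is its total downward travel.

For (i), move up at speed $v$. This is admissible because $v\delta<\frac12$. Put $r=\rho(z)-2v\delta>v\delta$. The first term of (10) is at least
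$$\psi_s(r)\ge s\,\Phi(-r/s-1)=\exp\!\left(-\frac{r^2+o(1)}{2s^2}\right),$$
uniformly because $\rho$ is bounded. Along the path, $\rho\ge r+v\delta$. Since $\ell_0(v)=v/2$, (8) bounds the integral by $(M\delta/2)e^{-(r+v\delta)^2/(2s^2)}$. Thus $\Gamma>0$ for large $n$, proving (i).

For (ii), take $s<\min(1,\lambda/2,c_0\delta/2)$. We show that $\Gamma<0$ for every path that remains active. If $b>s$, then $\mu+y\ge x-b$ gives
$$\Gamma\le(b-x)^++s-b=s-\min(b,x)<0.$$

If $b\le s$, the path has length $y-z+2b\le2\varepsilon+2=M\delta/2$. Every point $y'$ on it satisfies
$$\rho(y')\le\rho(z)+y-z+2s<\mu+y.$$
Hence $\mu+y>0$, and $\eta\ge\eta_*:=e^{-(\mu+y)^2/(2s^2)}$ along the path. By (7), the integral in (10) is at least $c_0\eta_*\delta/2$, whereas $\psi_s(\mu+y)\le s\eta_*$. Again $\Gamma<0$.

A claim at $t_n$ without looking is no better than remaining active, and a lower claim loses at least $x>0$. This proves (ii).

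*Step 5: Limits.* Under $\mathbb P_\theta$, we have $\mu_{n-1}\to\theta$ almost surely. By (6), (9) and Step 4, the limiting discrepancies between $G_\pm(\theta)$ and the probabilities in (5) are at most
$$\mathbb P_\theta(|\theta-U(o_1)|\le\lambda)+\mathbb P_\theta(|\theta-L(o_1)|\le\lambda).$$
This tends to zero with $\delta$, because $U(o_1)$ and $L(o_1)$ have no atoms.

Choosing $\gamma$, then $\delta$, then $n$ therefore gives any desired accuracy on any finite set of values of $\theta$. By Theorem 1, $G_+$ and $1-G_-$ are nondecreasing with values in $[0,1]$. Their targets $\Phi(\alpha)$ and $\Phi(\beta)$ are continuous distribution functions. Accuracy on a sufficiently fine finite grid of quantiles thus implies uniform accuracy. ∎

Together, the two theorems give sharp bounds over the class of Theorem 1.

**Corollary 1 (Sharp universal bounds).**

(a) If $G_\pm(0)\ge p$, where $0<p<\frac12$, then
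$$D(\theta)\le\Phi\bigl(-\Phi^{-1}(p)-|\theta|\bigr).$$
For each $p$ and $\theta\ne0$, the right side is the supremum over such systems.

(b) Every delay curve has total variation at most $2$ and satisfies
$$D(\theta_1)+D(\theta_3)\le1+D(\theta_2)\qquad(\theta_1<\theta_2<\theta_3). \tag{11}$$

(c) A continuous function $F\ge0$ vanishing at $\pm\infty$ is a uniform limit of rescaled delay curves $\theta\mapsto D(k\theta)$, $k>0$, if and only if its total variation is at most $2$.

*Proof.* The bound in (a) follows from (4) and $D\le1-G_\pm$. For sharpness, apply Theorem 2 to
$$\alpha(\theta)=\Phi^{-1}(p')+\min(\theta,\Lambda\theta),\qquad\beta(\theta)=-\alpha(-\theta),$$
with $p<p'<\frac12$. Then let $p'\downarrow p$ and $\Lambda\to\infty$.

Part (b) follows from the monotonicity of $G_\pm$. In particular, (11) follows from $1-D(\theta_2)\le G_+(\theta_3)+G_-(\theta_1)$.

In (c), necessity follows from the lower semicontinuity of variation. For sufficiency, scale $F$ down slightly so that its variation is less than $2$. Add the same positive multiple of $\Phi$ to both parts of its Jordan decomposition. This gives $F=F_1-F_2$, where $F_1\ge F_2$ are continuous distribution functions with values in $(0,1)$. The pair
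$$\alpha(\theta)=\Phi^{-1}(F_2(\theta/k))+\theta,\qquad\beta(\theta)=\Phi^{-1}(F_1(\theta/k))+\theta$$
satisfies (4). As $k\to0$, the distribution functions $\Phi(\alpha(k\,\cdot))$ and $\Phi(\beta(k\,\cdot))$ converge pointwise, and hence uniformly, to $F_2$ and $F_1$. Theorem 2 completes the proof. ∎

## V. Examples with Linear Dynamics

The systems of §IV are engineered. They rely on exponentially small cost differences, and their late arrivals are only slightly late. The following examples use the linear model of [1],
$$\dot z=u,\qquad |u|\le u_{\max},\qquad\mathcal Z=[-\varepsilon,\varepsilon],\qquad z_0=0.$$
We now write $v=\sqrt{d/c}$ and assume $v\le u_{\max}$. Travel costs at least $\kappa=2d/v$ per unit length, with equality only at speed $v$. With a single observation, $T=\varepsilon/v$.

### A. Least Delay at Equal Rewards

**Theorem 3 (An inverted delay curve).** Let $0<\tau<\varepsilon/v$, and suppose $a:=4d\tau<\sqrt{\pi/2}$. Take unit-variance observations at $t_1=0$ and $\tau=t_2<\dots<t_n\le\tau+1/n$. For the deadline $t=\varepsilon/v+\tau$ and every $\theta$,
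$$\lim_{n\to\infty}D(\theta)=\Phi(-|\theta|)-\tfrac12\bigl(1-|\theta|/a\bigr)^+. \tag{12}$$

*Proof.* Write $z(\tau)=v\tau m$. The least cost of reaching this point is $d\tau(1+m^2)$. As in Step 3 above, the value of choosing $m$ converges uniformly to
$$F(m)=\mathbb E(o_1+Z+am)^+-\frac{am}2-\frac{a(1+m^2)}4-\kappa\varepsilon .$$
Its derivative is
$$F'(m)=\frac a2\bigl[2\Phi(o_1+am)-1-m\bigr]. \tag{13}$$
Since $2a\phi(0)<1$, this derivative is strictly decreasing. Its unique zero $m(o_1)\in(-1,1)$ is strictly increasing in $o_1$ and has the sign of $o_1$. Early claims are inferior because $F(1)>o_1-\kappa\varepsilon$ and $F(-1)>-\kappa\varepsilon$.

Consequently, $z(t_n)\to v\tau m$ with $m=m(o_1)$. Almost surely under $\mathbb P_\theta$,
$$S\to S_\infty=\operatorname{sign}(\theta+am),\qquad T\to\varepsilon/v+\tau(1-S_\infty m). \tag{14}$$
For $\theta\ge0$, the limiting delay event is therefore $\{-\theta/a<m<0\}$, up to a null set.

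We have $\mathbb P_\theta(m<0)=\Phi(-\theta)$. By (13), $m<-\theta/a$ holds exactly when $\Phi(o_1-\theta)<(1-\theta/a)/2$. Since $\Phi(o_1-\theta)$ is uniform on $(0,1)$, this event has probability $\frac12(1-\theta/a)^+$. The case $\theta<0$ is symmetric. ∎

The curve (12) is zero at equal rewards and peaks at $\theta=\pm a$. A controller already under way does not turn around for a negligible gain, but it does for a larger one. As $a\to0$, both peaks approach $\frac12$, so (11) is sharp even for the linear model.

As a simple example, take parameters from [1, Fig. 1] in their original units: $\sigma=0.25$, $c=0.1$, $d=0.05$, $\varepsilon=0.3$ and $u_{\max}=2$. With $\tau=0.4$, we have $a=4d\tau/\sigma=0.32$. The limiting delay probability is $0$ at equal rewards and about $0.37$ at $\theta=\pm0.32$.

The mean additional delay $\mathbb E_\theta\Delta T=\mathbb E_\theta T-\varepsilon/v$, the other measure used in [1], is also inverted. Put $\theta=ay$, and let $n\to\infty$ and then $a\to0$. By (13), $m$ becomes uniform on $(-1,1)$. Bounded convergence in (14) gives
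$$\mathbb E_\theta\Delta T/\tau\to\tfrac12\bigl(1+\min(y^2,1)\bigr).$$

Clustered observations are not needed for a dip. Take $n=2$, $t_2=\tau<\varepsilon/u_{\max}$, $a\ge5$, and the same deadline. Up to terms independent of $m$, the first-stage objective is
$$\tfrac12\mathbb E|o_1+am+Z/\sqrt2|-am^2/4.$$
For $|m|\le\frac12$, this is at most $|o_1|/2+3a/16+1/(2\sqrt\pi)$. One of $m=\pm1$ gives at least $|o_1|/2+a/4$, which is larger. Hence $|m|>\frac12$, and delay requires $|\mu_2|>a/2$.

The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is $e^{2\theta\mu_2-\theta^2}$, so
$$D''(0)=\mathbb E_0\bigl[(4\mu_2^2-2)\mathbf 1_{T\ge t}\bigr]>0.$$
The optimal value is convex in $o_1$, and its derivative determines $m$ wherever it exists. Thus $m$ is almost everywhere unique and $D$ is even. It follows that $D$ has a strict local minimum at equal rewards, although the delay probabilities in this regime are very small.

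### B. State-Dependent Sensing

Now let the observation at state $z$ have standard deviation $\sigma(z)$, as in [1], with $\sigma(0)=1$. A second observation at $y$ changes the posterior mean by a centered Gaussian with standard deviation $s(y)=(1+\sigma(y)^2)^{-1/2}$.

**Theorem 4 (Unbounded variation).** For every integer $k\ge1$ and every $\chi>0$, there are a linear model with two observations, a smooth profile with $|\sigma(z)-1|<\chi$, a deadline, and points $0<\theta_1<\dots<\theta_k$ such that every optimal policy has
$$D(\theta_i)>1-\chi\quad(i\text{ odd}),\qquad D(\theta_i)<\chi\quad(i\text{ even}).$$

*Proof.* For large $R$, take $c=d=e^{-R^3}$, $\varepsilon=3$, $u_{\max}=2$, $t_2=1$, deadline $t=3$, and $\theta_i=iR$.

Put $y_i=1+(-1)^i/(2i)$. Choose disjoint closed intervals $I_i\subset(\frac14,2)\setminus\{1\}$ centered at $y_i$. Make them short enough that every point of $I_l$ is farther from $1$ than $y_i$ whenever $l<i$. Choose a smooth $g\ge0$ on $[-3,3]$ such that

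- $g(0)=0$ and $g(y_i)=i-\frac12$;
- $g\ge i-\frac12$ on $I_i$;
- $g\ge k+1$ on the rest of $[\frac14,2]$.

Define $\sigma$ through
$$s(y)=2^{-1/2}-d\bigl(e^{R^2g(y)^2}-1\bigr).$$
Then $\sigma(0)=1$, and $\sigma\to1$ uniformly as $R\to\infty$.

The position $y=z(1)\in[-2,2]$ maximizes
$$o_1-6d+\psi_{s(y)}(o_1+4dy)-d(y-1)^2 .$$
Fix $\omega_1$ and let $o_1=iR+\omega_1$. We have $\partial_s\psi_s(x)=\phi(x/s)$ and $\partial_x\psi_s(x)=-\Phi(-x/s)$. Also, $o_1^2\,(2^{-1/2}-s(y))\to0$ uniformly. After removing terms independent of $y$ and dividing by $d$, the objective is therefore
$$-(y-1)^2-\frac{1+o(1)}{\sqrt{2\pi}}\,e^{R^2g(y)^2-o_1^2}+o(1),$$
uniformly in $y$.

At $y_i$, this tends to $-(y_i-1)^2$. On $[-2,\frac14]$ and on $I_l$ with $l<i$, it is eventually smaller by a fixed margin. At all other points outside $I_i$, we have $g\ge i+\frac12$, so it tends uniformly to $-\infty$.

Hence $y\in I_i$ with $\mathbb P_{\theta_i}$-probability tending to one. Also $S=1$ with probability tending to one, and then $T=4-y$. For $y\in I_i$, this is at least $3$ exactly when $i$ is odd. ∎

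## VI. Conclusion

When rewards must be reached by movement, a long delay need not signal a close decision. For scalar dynamics satisfying Assumption 1, with constant noise and our tie-breaking rule, the inequalities (4) describe the possible delay curves up to uniform approximation. The single peak seen in the linear experiments of [1] is guaranteed, for each initial state, when the deadline is no later than the second observation. For later deadlines, equal rewards can be the case with the least delay. General state-dependent sensing removes even the bound on total variation.

Our results do not cover the belief-dependent opinion dynamics of [1]. Theorem 2 uses clustered observations, and Theorem 4 uses a nonmonotone sensing profile. It remains open which curves arise under equally spaced observations, and whether monotone sensing keeps the total variation bounded.
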